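# Mirror Descent with Iterate-Dependent Markovian Noise: Minimax Exponents Without a Common Lyapunov Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex minimization from subgradients observed along a countable-state Markov chain whose kernel depends on the current query. The state is not observed. The subgradient noise is Lipschitz in the query, and so is the kernel, in total variation and uniformly over states. Recurrence is assumed only when the query is held fixed. Uniformly over fixed queries, the return time to the initial state has tail $\mathcal O(j^{-p})$, and the unbounded part of the subgradient envelope has a square-integrable sum over an excursion. The chains may be periodic and need not share a Lyapunov function. For every $p>1$, we show that the dimension-free minimax expected error after $T$ steps is of order
$$T^{-\gamma(p)},\qquad \gamma(p)=\min\Big\{\frac12,\ \frac{(p-2)_+}{p+1}\Big\},$$
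up to constants when $p\le2$ or $p>5$, and up to a factor $\log^2T$ otherwise. At any fixed confidence level, the rate $T^{-1/2}$ is attainable for every $p>2$. The upper bounds are attained by mirror descent with queries placed at a running average of its iterates. Standard mirror descent has no dimension-free guarantee in this class for any $p$.

## 1 Introduction

Mirror descent [2, 3] minimizes a Lipschitz convex function at rate $T^{-1/2}$ from independent unbiased subgradients. Duchi et al. [4] extended it to mixing processes, and Fort, Juditsky and Liang [5] to processes with a forgetting property. Biyikoglu and Srikant [1] used Poisson's equation to obtain the rate $T^{-1/2}$ for a fixed Markov chain that may be periodic and may produce unbounded subgradients. They proposed, as an open direction, extending this to kernels that depend on the iterate.

Iterate dependence raises a question of stability. Each kernel $P_\theta$ may be recurrent when $\theta$ is frozen, while a changing $\theta$ drives the chain to infinity. The theory of stochastic approximation excludes this through conditions that hold for the kernels simultaneously, typically one Lyapunov function serving all parameters in a compact set [7, 8, 9, 10]. The containment condition of adaptive Markov chain Monte Carlo plays a similar role [11].

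The closest work on mirror descent with iterate-dependent kernels is that of Paul and Bhatnagar [6]. They assume that the subgradients and the Poisson solution are bounded over the state space, and that the Poisson solution is uniformly Lipschitz in the iterate. The lower bounds for Markovian optimization in [4, 12, 13] concern fixed kernels.

We ask what can be guaranteed when recurrence is known only for the frozen chains. Under the Lipschitz and excursion assumptions of Section 3, we obtain the following results.

**The Minimax Exponent.** Suppose frozen return times have tail $\mathcal O(j^{-p})$. For algorithms that observe only subgradients, Theorems 4.1 and 5.1 give the following dimension-free worst-case expected errors.

| Tail exponent | Minimax expected error |
|---|---|
| $1<p\le2$ | $\Theta(1)$ |
| $2<p\le5$ | $T^{-(p-2)/(p+1)}$, up to a factor $\log^2T$ |
| $p>5$ | $\Theta(T^{-1/2})$ |

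The lower bounds already hold for smooth one-dimensional objectives, bounded subgradients and finite irreducible chains. In probability, the transition at $p=2$ is abrupt. For $p>2$, the error is $\mathcal O(T^{-1/2})$ at any fixed confidence level. For $p\le2$, every algorithm has constant error with constant probability on some instance.

**The Extension Proposed in [1].** Suppose each frozen kernel satisfies the geometric drift and growth conditions of [1], with common constants and a common finite set, but with its own Lyapunov function. Then the expected error is $\mathcal O(T^{-1/2})$ (Theorem 6.2). No aperiodicity is required, and no regularity of a Poisson solution is assumed.

**The Standard Algorithm Does Not Suffice.** For every $p$ and every step size rule, Euclidean mirror descent has constant error with constant probability on an instance of sufficiently high dimension (Proposition 5.3).

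Our algorithm queries at a weighted average of the mirror descent iterates. This device is due to Nesterov and Shikhman [14] and Cutkosky [15], and the slow motion of its queries was used in [16] to handle delayed gradients. The new ingredients here are a stability estimate for a slowly steered chain (Lemma 4.5) and a construction that matches it.

Section 2 gives an example, and Section 3 states the assumptions. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats drift conditions. One deterministic lemma is proved in the Appendix.

## 2 A Motivating Example

Consider an age process on $\{0,1,2,\dots\}$, controlled by $\theta\in[0,1]$. Put $\epsilon_x=2^{-x-3}$. From state $x$, the chain moves to $x+1$ with probability
$$\epsilon_x+(1-2\epsilon_x)\theta\quad(x\text{ odd}),\qquad \epsilon_x+(1-2\epsilon_x)(1-\theta)\quad(x\text{ even}).$$
Otherwise it resets to $0$.

For frozen $\theta$, two consecutive upward moves have probability at most $(\theta+\frac18)(\frac98-\theta)\le(\frac58)^2$. Return times therefore have uniformly geometric tails, and subgradients growing polynomially in $x$ have square-integrable excursion sums.

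Under the queries $0,1,0,1,\dots$, however, the chain started at $0$ climbs forever with probability at least $3/4$. Hence no single function satisfies a drift condition towards a finite set for all these kernels. Stability must come from how the algorithm moves.

## 3 Problem Description and Assumptions

We minimize a convex function $f$ over a compact convex set $\Theta\subset\mathbb R^n$. The chain starts at $X_0=z$. At each time $t=1,\dots,T$, the algorithm chooses $\theta_t\in\Theta$, the chain moves according to
$$X_t\sim P_{\theta_t}(X_{t-1},\cdot),$$
and the algorithm observes $g_t=g(\theta_t,X_t)$. Its queries and its output may depend on past observations and on private randomness. The *gap* of a point $\theta$ is $f(\theta)-f(\theta^\star)$, where $\theta^\star$ is a minimizer.

Fix $p>1$ and a constant $B\ge5$, which bounds all other problem parameters.

**Assumption 3.1.** The set $\Theta$ has diameter at most $B$ in a norm $\|\cdot\|$. The function $h$ is $1/B$-strongly convex on $\Theta$ and differentiable on a set $\widetilde\Theta\subseteq\Theta$, with Bregman divergence $D_h$. For $y\in\widetilde\Theta$ and $G\in\mathbb R^n$, the point
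$$\operatorname{prox}_y(G)=\arg\min_{\theta\in\Theta}\{\langle G,\theta\rangle+D_h(\theta,y)\}$$
exists and belongs to $\widetilde\Theta$. A point $y_1\in\widetilde\Theta$ with $D_h(\cdot,y_1)\le B$ is given.

**Assumption 3.2.** The state space $\mathcal X$ is countable, each $P_\theta$ is irreducible, and
$$\sum_{x'}\big(P_\theta(x,x')-P_{\theta'}(x,x')\big)_+\le B\|\theta-\theta'\|\qquad\text{for all }x,\theta,\theta'.$$

Write $\mathbb P^\theta$ and $\mathbb E^\theta$ for the chain started at $z$ with the query frozen at $\theta$. Let $\tau=\min\{t\ge1:X_t=z\}$.

**Assumption 3.3.** There is a function $A:\mathcal X\to[0,\infty)$ such that, for all $\theta$ and $j\ge1$,
$$\mathbb P^\theta(\tau\ge j)\le(B/j)^p,\qquad \mathbb E^\theta\Big[\Big(\sum_{t=1}^{\tau}A(X_t)\Big)^2\Big]\le B^2.$$

Each $P_\theta$ then has a unique stationary distribution, given by
$$\pi_\theta(\phi)=\frac{\mathbb E^\theta\sum_{t=1}^\tau\phi(X_t)}{\mathbb E^\theta\tau}.\tag{1}$$

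**Assumption 3.4.** The function $g$ is measurable, $\|g(\theta,x)\|_*\le B+A(x)$, and $\bar g(\theta):=\pi_\theta(g(\theta,\cdot))\in\partial f(\theta)$. Moreover, $g(\theta,x)=\psi(\theta)+\tilde g(\theta,x)$, where $\psi$ is arbitrary and
$$\|\tilde g(\theta,x)-\tilde g(\theta',x)\|_*\le(B+A(x))\|\theta-\theta'\|.$$

*Remark.* As in [1], the term $\psi$ allows nonsmooth objectives. No moment bound is assumed along the trajectory of the algorithm. If visits to $z$ were observable, one could freeze the query during each excursion, as in regenerative methods [17]. Our upper bounds need no such information, and our lower bounds concern algorithms that lack it.

We write $U\lesssim V$ if $U\le CV$ with $C$ depending only on $p$ and $B$. In particular, $C$ does not depend on $n$ or $\mathcal X$. Define
$$\xi=\sum_{t=1}^\tau(B+A(X_t)),\qquad \zeta(\theta,x)=g(\theta,x)-\bar g(\theta).$$
By (1), $\|\bar g\|_*\lesssim1$. Thus every gap is $\lesssim1$, and $\|\zeta(\theta,x)\|_*\lesssim B+A(x)$. When $p>2$, Assumption 3.3 and the Cauchy–Schwarz inequality give
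$$\mathbb E^\theta\xi^2\lesssim1,\qquad \mathbb E^\theta[\xi;\tau\ge j]\lesssim j^{-p/2}.\tag{2}$$

We also use the standard consequences of the optimality condition for $y^+=\operatorname{prox}_y(G)$:
$$\operatorname{prox}_y(0)=y,\qquad \|\operatorname{prox}_y(G)-\operatorname{prox}_y(G')\|\le B\|G-G'\|_*,\tag{3}$$
$$\langle G,y^+-\theta\rangle\le D_h(\theta,y)-D_h(\theta,y^+)-\frac{\|y^+-y\|^2}{2B}.\tag{4}$$

## 4 Convergence Analysis

The algorithm has two parameters: an integer batch length $b\in[1,T]$ and an exponent $a\ge2$. Set $N=\lfloor T/b\rfloor$ and $k_0=NT^{-1/(2a)}$. Define $W_0,\dots,W_N$, and $w_k,\alpha_k$ for $1\le k\le N$, by
$$W_k=\Big(\frac{k+k_0}{N+k_0}\Big)^a,\qquad w_k=W_k-W_{k-1},\qquad \alpha_k=\frac{w_k}{W_k}.$$
Time $t$ belongs to round $k(t)=\lceil t/b\rceil$. Starting from $u_0=y_1$, round $k=1,\dots,N$ performs
$$\begin{aligned}
u_k&=(1-\alpha_k)u_{k-1}+\alpha_ky_k, &\theta_t&=u_k\quad\text{for }k(t)=k,\\
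G_k&=\frac{w_k}{b}\sum_{t:\,k(t)=k}g_t, & y_{k+1}&=\operatorname{prox}_{y_k}(\sqrt N\,G_k).
\end{aligned}\tag{5}$$
The output is $u_N$. Put $\bar v=4aT^{-1+1/(2a)}$.

**Theorem 4.1.** *Let Assumptions 3.1–3.4 hold with $p>2$, and let $T\ge T_0(p)$.*

*(i) If $p>5$, take $b=1$ and $a=2(p+1)/(p-5)$. Then*
$$\mathbb Ef(u_N)-f(\theta^\star)\lesssim T^{-1/2}.$$

*(ii) If $2<p\le5$, take $a=\log T$. Take $b=1$ if $p\ge3$, and $b=\lfloor\bar v^{-1/(p+1)}\rfloor$ otherwise. Then*
$$\mathbb Ef(u_N)-f(\theta^\star)\lesssim T^{-(p-2)/(p+1)}\log^2T.$$

*(iii) For any $p>2$, take $b=1$ and $a=\max\{p+2,\,2p/(p-2)\}$. For each $\delta>0$, there is $C=C(p,B,\delta)$ such that*
$$\mathbb P\big(f(u_N)-f(\theta^\star)>CT^{-1/2}\big)\le\delta.$$

The proof compares each excursion of the steered chain with a frozen excursion. Freezing at the current query is not enough. That comparison can fail with probability of order $1/T$ per excursion, hence with constant probability over the run. When it fails, we compare the whole excursion with a second frozen chain, whose query is a forecast made when the excursion began.

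### 4.1 Comparison with Frozen Chains

For the analysis, continue the process forever, with $w_k=\alpha_k=0$ for $k>N$. Let $U_t$ be independent uniform variables on $[0,1]$, and mark step $t$ with
$$H_t=U_tP_{\theta_t}(X_{t-1},X_t).$$
Say that step $t$ *fits* $\theta$ if $H_t\le P_\theta(X_{t-1},X_t)$. This is the usual representation behind maximal coupling.

Frozen chains are marked in the same way. Let $\mathcal F_t$ be the marked history, and write $\mathbb P_s,\mathbb E_s$ for conditioning on $\mathcal F_s$.

**Lemma 4.2.** *Let $\theta$ be $\mathcal F_s$-measurable.*

*(i) For $t>s$, the conditional probability given $\mathcal F_{t-1}$ that step $t$ does not fit $\theta$ is at most $B\|\theta_t-\theta\|$.*

*(ii) On $\{X_s=z\}$, the conditional law of the next $j$ marked steps, restricted to the event that they all fit $\theta$, is dominated by their law under $\mathbb P^\theta$. The same holds for the whole excursion up to the next visit to $z$.*

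*Proof.* Given the past, $(X_t,H_t)$ has density
$$(x,\eta)\mapsto\mathbf 1\{0\le\eta\le P_{\theta_t}(X_{t-1},x)\}$$
with respect to counting measure times Lebesgue measure. This and Assumption 3.2 give (i).

The density of any finite marked path is at most $1$. Under $\mathbb P^\theta$, it equals $1$ on paths that fit $\theta$. This proves (ii) for fixed $j$. For whole excursions, sum over their lengths. An infinite excursion fitting $\theta$ has probability at most $\lim_j\mathbb P^\theta(\tau>j)=0$. ∎

**Lemma 4.3.** *If $p>2$, then*
$$\|\zeta(\theta,x)-\zeta(\theta',x)\|_*\lesssim(B+A(x))\|\theta-\theta'\|^{1/2}.$$

*Proof.* Put $d=\|\theta-\theta'\|$ and $\phi=\tilde g(\theta,\cdot)-\tilde g(\theta',\cdot)$. Then
$$\zeta(\theta,x)-\zeta(\theta',x)=\phi(x)-\pi_\theta(\phi)-\pi_\theta(\zeta(\theta',\cdot)).$$
The first two terms have norm $\lesssim(B+A(x))d$.

The marked excursion laws under $\theta$ and $\theta'$ agree on excursions fitting both points. By Lemma 4.2(i), the remaining excursions have probability $\lesssim d$ under either law. The sum $\sum_{t\le\tau}\zeta(\theta',X_t)$ has mean zero under $\mathbb P^{\theta'}$. By (2) and Cauchy–Schwarz, its mean under $\mathbb P^\theta$ therefore has norm $\lesssim\sqrt d$. Now use (1) and $d\le B$. ∎

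### 4.2 Stability of the Steered Chain

For $1\le k\le N$, let $r_k=(N+k_0)/(k+k_0)$. On this range, $r_k$ decreases and $w_k$ increases. Also,
$$1\le r_k\le\min\{N/k,\ 2T^{1/(2a)}\},\qquad \alpha_k\le\frac{ar_k}{N},\qquad w_k\le\frac a{Nr_k},\qquad W_0\le T^{-1/2}.\tag{6}$$

Fix $s<Nb$ with $X_s=z$. In this subsection, $\tau$ and $\xi$ refer to the excursion starting at $s$, and its step $j$ occurs at time $s+j$. Write
$$k=k(s+1),\qquad i(j)=k(s+j)-k,\qquad v=\frac{ar_k}{Nb}\le\bar v.$$
We have $b\,i(j)\le j+b$. For fixed $q>1$, up to a constant depending on $q$,
$$\sum_{j:\,i(j)=i}j^{-q}\lesssim i^{-q}\qquad(i\ge1).\tag{7}$$
Indeed, for $i\ge2$ there are $b$ terms, each with $j>(i-1)b$.

Define the *forecast* $\vartheta_i$ as the value that $u_{k+i}$ would take if all subgradients observed after time $s$ were zero. It is $\mathcal F_s$-measurable, and $\vartheta_0=u_k$.

**Lemma 4.4.** *For $j\ge1$ and $i=i(j)$,*
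$$\|u_{k+i}-u_k\|\le Bvbi,\qquad \|\vartheta_i-u_k\|\le Bvbi,\tag{8}$$
$$\|\theta_{s+j}-\vartheta_i\|\lesssim\frac{a^2i}{T\sqrt N}\sum_{t=s+1}^{s+j-1}(B+A(X_t)).\tag{9}$$

*Proof.* Whatever the subgradients are, the query moves by at most $B\alpha_l\le Bvb$ at the start of each round $l>k$. This gives (8).

Let $S$ be the sum in (9), and let $\hat y_l$ be the mirror iterates in the forecast. They agree with $y_l$ for $l\le k$ and are constant for $l\ge k+1$. Apply (3) in round $k$, and then bound the later moves of $y_l$ by (3). This gives
$$\|y_l-\hat y_l\|\le B\sqrt N\,w_lS/b\qquad\text{for }k<l\le\min\{k+i,N\}.$$
The averaging recursion yields $\|u_{k+i}-\vartheta_i\|\le\sum_{l=k+1}^{k+i}\alpha_l\|y_l-\hat y_l\|$. Finally, $\alpha_lw_l\le a^2/N^2$ and $Nb\ge T/2$. ∎

Let $J\le\tau$ be the first step of the excursion that does not fit $u_k$, with $J=\infty$ if there is none. Given an integer $I\ge1$, call the excursion

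- *regular* if $J=\infty$;
- *rescued* if $J\le Ib$ and all its steps fit $\vartheta_{i(J)}$;
- *lost* otherwise.

Put $\Sigma_I(q)=\sum_{i=1}^Ii^{-q}$.

**Lemma 4.5.** *If $p>2$ and $v(Ib)^{p+1}\le1$, then*
$$\mathbb P_s(\text{not regular})\lesssim vb,\qquad \mathbb E_s[\xi;\text{rescued}]\lesssim\sqrt{vb}\;\Sigma_I\big(\tfrac{p-1}2\big),\tag{10}$$
$$\mathbb P_s(\text{lost})\lesssim v(Ib)^{2-p}+v(vb)^{1-2/p}\,\Sigma_I\big(\tfrac{(p-1)(p-2)}p\big)+\frac{a^2}{T\sqrt N}\,\Sigma_I\big(\tfrac p2-1\big).\tag{11}$$

*Proof.* By Lemma 4.2 and (8),
$$\mathbb P_s(J=j)\lesssim vb\,i(j)\,j^{-p}.\tag{12}$$
Let $E_i=\{J<\infty,\ i(J)=i\}$ and $m_i=vb\,i^{1-p}$. By (7), $\mathbb P_s(E_i)\lesssim m_i$ for $i\ge1$, while $E_0$ has probability zero. Summing over $i$ gives the first bound in (10).

Note that $J\le Ib$ implies $i(J)\le I$. By Cauchy–Schwarz, Lemma 4.2(ii) and (2),
$$\mathbb E_s[\xi;\ E_i,\ \text{all steps fit }\vartheta_i]\le\big(\mathbb E^{\vartheta_i}\xi^2\big)^{1/2}\,\mathbb P_s(E_i)^{1/2}\lesssim\sqrt{m_i}.$$
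Summing over $i\le I$ gives the second bound.

Put $\ell=Ib$. A lost excursion falls into at least one of four cases.

*Case 1: $\ell<J<\infty$.* By (12), the probability is
$$\lesssim\sum_{j>\ell}v(j+b)j^{-p}\lesssim v\ell^{2-p}.$$

*Case 2: $J=j\le\ell$, and an earlier step does not fit $\vartheta_{i(j)}$.* Under $\mathbb P^{u_k}$, the probability that any step of the excursion fails to fit this forecast is $\lesssim v\ell\,\mathbb E^{u_k}\tau\lesssim v\ell$. The steps before $j$ fit $u_k$, so Lemma 4.2(ii) transfers this bound to them. Step $j$ then fails to fit $u_k$ with conditional probability $\lesssim v\ell$. Summing over $j$ gives $\lesssim v^2\ell^3\le v\ell^{2-p}$.

*Case 3: $J=j\le\ell$, and step $j$ does not fit $\vartheta_{i(j)}$.* Apply Lemma 4.2(i) and (9) to step $j$, and Lemma 4.2(ii) to the earlier steps. By (2) and (7), the probability is
$$\lesssim\frac{a^2}{T\sqrt N}\sum_{j\le\ell}i(j)\,\mathbb E^{u_k}[\xi;\tau\ge j]\lesssim\frac{a^2}{T\sqrt N}\,\Sigma_I\big(\tfrac p2-1\big).$$

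*Case 4: $E_i$ occurs for some $i\le I$, and the first step $j\le\tau$ that does not fit $\vartheta_i$ satisfies $j>J$.* The event
$$E_i\cap\{J<j\le\tau\}\cap\{\text{all steps before }j\text{ fit }\vartheta_i\}$$
belongs to $\mathcal F_{s+j-1}$. By Lemma 4.2(ii), its probability is $\lesssim\min\{m_i,j^{-p}\}$. On this event $i\le i(j)$, so (8) bounds the conditional probability of a misfit at step $j$ by a constant times $v(j+b)$. The sum over $j$ is therefore
$$\lesssim v\sum_j(j+b)\min\{m_i,j^{-p}\}\lesssim v\big(m_i^{1-2/p}+b\,m_i^{1-1/p}\big)\lesssim v\,m_i^{1-2/p}.$$
The last step uses $b^pm_i\le vb^{p+1}\le1$. Summing over $i\le I$ gives the middle term of (11). ∎

### 4.3 The Optimization Error

Choose an integer $I_k$ for each round, satisfying the condition of Lemma 4.5. Use it for the excursions whose first step lies in round $k$. Let $\Omega$ be the event that no excursion starting at a time $s<Nb$ is lost.

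**Lemma 4.6.** *For $p>2$,*
$$\mathbb E\big[f(u_N)-f(\theta^\star);\ \Omega\big]\lesssim\frac{a^2}{\sqrt N}\cdot\frac1N\sum_{k=1}^N\sqrt{r_k}\;\Sigma_{I_k}\big(\tfrac{p-1}2\big)+\frac ab\,\mathbf 1\{b>1\}.\tag{13}$$

*Proof.* We first recall the averaging argument of [14, 15]. Write $e_k=f(u_k)-f(\theta^\star)$. Convexity gives
$$W_ke_k-W_{k-1}e_{k-1}\le\big\langle\bar g(u_k),\,w_k(u_k-\theta^\star)+W_{k-1}(u_k-u_{k-1})\big\rangle=w_k\langle\bar g(u_k),y_k-\theta^\star\rangle.$$
Set $\omega_t=w_{k(t)}/b$ and $\bar\omega=a/(Nb)$, so that $\omega_t\le\bar\omega$. Summing over rounds,
$$e_N\le W_0e_0+\sum_k\langle G_k,y_k-\theta^\star\rangle+\sum_t\omega_t\langle\zeta(\theta_t,X_t),\theta^\star-y_{k(t)}\rangle.\tag{14}$$

On $\Omega$, split $G_k=G_k'+G_k''$ into the contributions of regular and rescued excursions. By (4) and Young's inequality,
$$\sum_k\langle G_k,y_k-\theta^\star\rangle\le\frac B{\sqrt N}+\frac{B\sqrt N}2\sum_k\|G_k'\|_*^2+B\sum_k\|G_k''\|_*.$$
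Let $Z_s$ be the contribution of the excursion starting at $s$ to the last sum in (14). Each $G_k'$ has at most $b$ summands, so on $\Omega$,
$$e_N\le C\Big(N^{-1/2}+\sqrt N\,b\,\bar\omega^2\sum_{\rm regular}\xi^2+\bar\omega\sum_{\rm rescued}\xi\Big)+\sum_{\rm regular}Z_s.$$
By Lemma 4.2(ii), (2) and (10), the expectation of the term in parentheses satisfies the bound in (13).

It remains to treat the last sum. With $k=k(s+1)$, define the frozen version
$$Z_s^0=\omega_{s+1}\Big\langle\sum_{j=1}^\tau\zeta(u_k,X_{s+j}),\ \theta^\star-y_k\Big\rangle.$$
It has mean zero under $\mathbb P^{u_k}$, and $|Z_s^0|\lesssim\bar\omega\xi$. The excursion law restricted to regular excursions is dominated by $\mathbb P^{u_k}$, and its missing mass is $\lesssim vb$. Hence
$$\big|\mathbb E_s[Z_s^0;\text{regular}]\big|\lesssim\bar\omega\sqrt{vb},\qquad \mathbb E_s[(Z_s^0)^2;\text{regular}]\lesssim\bar\omega^2.$$
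Enumerate the excursions in order and subtract these conditional means. What remains is a martingale with at most $Nb$ increments. Since $N^{-1}\sum_k\sqrt{r_k}\le2$, we obtain
$$\mathbb E\Big|\sum_{\rm regular}Z_s^0\Big|\lesssim a^{3/2}/\sqrt N.$$

Suppose $b>1$. Then $Z_s=Z_s^0$ unless the excursion outlasts its first round. By (2),
$$\mathbb E_s\big[|Z_s-Z_s^0|;\text{regular}\big]\lesssim\bar\omega\,(kb-s)^{-p/2}.$$
The sum over $s$ is $\lesssim N\bar\omega=a/b$.

Suppose $b=1$. Lemma 4.3, (8) and (3) give
$$|Z_s-Z_s^0|\lesssim\bar\omega\,\xi\sqrt{v\tau}+\sqrt N\,\bar\omega^2\xi^2+\xi\sum_{j\ge1}|\omega_{s+j+1}-\omega_{s+j}|\,\mathbf 1\{\tau>j\}.$$
Restrict to regular excursions, take expectations and sum over $s$. Since $\tau\le\xi$, the first two terms contribute $\lesssim a^2/\sqrt N$. The sequence $(\omega_t)$ has total variation at most $2\bar\omega$, so by (2) the third contributes $\lesssim\bar\omega\sum_jj^{-p/2}\lesssim\bar\omega$. ∎

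*Proof of Theorem 4.1.* We bound $\mathbb P(\Omega^c)$ by summing (11) over $s<Nb$. The expected gap is at most a constant times this probability, plus the left side of (13). Write $\gamma_0=(p-2)/(p+1)$. For (i) and (ii), take $T$ large enough that $a\ge2$ and $\bar v\le1$.

*Parts (i) and (ii) for $p\ge3$.* Take $I_k=I=\lfloor\bar v^{-1/(p+1)}\rfloor$. Since $(p-1)(p-2)\ge2$,
$$v^{1-2/p}\,\Sigma_I\big(\tfrac{(p-1)(p-2)}p\big)\lesssim I^{-(p+1)(1-2/p)}\,I^{1-2/p}=I^{2-p}.$$
Also, $\Sigma_I(\frac{p-1}2)\le\Sigma_I(\frac p2-1)\lesssim I^{(5-p)_+/2}$. Thus the expected gap is
$$\lesssim T\bar v^{1+\gamma_0}+a^2T^{-1/2}I^{(5-p)_+/2}.$$
For $p>5$, the first term is $\lesssim T^{-\gamma_0+1/a}=T^{-1/2}$, which proves (i). For $3\le p\le5$, we have $\bar v\lesssim(\log T)/T$ and $I\le T^{1/(p+1)}$. Both terms are then $\lesssim T^{-\gamma_0}\log^2T$.

*Part (ii) for $p<3$.* Take $I_k=1$. The choice of $b$ gives
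$$(vb)^{1-2/p}\le b^{2-p},\qquad b^{-1}\le b^{2-p}\lesssim\bar v^{\gamma_0},\qquad N^{-1/2}\lesssim T^{-p/(2p+2)}\le T^{-\gamma_0}.$$
The expected gap is therefore $\lesssim(T\bar v+a)\bar v^{\gamma_0}+a^2T^{-\gamma_0}\lesssim T^{-\gamma_0}\log^2T$.

*Part (iii).* Fix $\lambda\ge1$ and take $I_k=\lceil\lambda\sqrt{r_k}\rceil\lesssim\lambda T^{1/(4a)}$. The condition of Lemma 4.5 holds for large $T$. By (6), $N^{-1}\sum_kr_k^q$ is bounded for each fixed $q<1$. Hence the first terms of (11) sum to $\lesssim\lambda^{2-p}$. Using $\Sigma_I\le I$, the other terms sum to
$$\lesssim\lambda T^{-(1-2/p)+5/(4a)}+\lambda T^{-1/2+1/(4a)},$$
which tends to zero. Since $\Sigma_I(\frac{p-1}2)\lesssim\sqrt I$, the bound in (13) is $\lesssim\sqrt{\lambda/T}$.

Choose $\lambda$ so that $\mathbb P(\Omega^c)\le\delta/2$ for all large $T$, and apply Markov's inequality on $\Omega$. Smaller values of $T$ are covered by enlarging $C$, because gaps are bounded. ∎

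## 5 Lower Bounds

### 5.1 A Bound for All Algorithms

**Theorem 5.1.** *Let $p>1$, $T\ge1$ and $\Theta=[-1,1]$. For every possibly randomized algorithm that observes only subgradients, there is an instance with expected gap at least $c(p)T^{-\gamma(p)}$. The instance satisfies Assumptions 3.1–3.4 with $B=5$ and $A=0$. It has a finite state space and an objective with Lipschitz derivative, and it may depend on $T$. If $p\le2$, the gap is at least $1/32$ with probability at least an absolute positive constant.*

The chain will occasionally record the current query and enter a long corridor. If the query moves before the corridor ends, the chain may fall into a trap. The next lemma shows that corridors of dyadic lengths detect every way of moving a fixed distance. It is similar in spirit to the nonlocal characterizations of Sobolev norms in [18].

**Lemma 5.2.** *Let $\kappa=1/600$, let $m\ge2$ be a power of two, and let $\Lambda=\{2,4,8,\dots,m\}$. Given real numbers $x_1,\dots,x_\sigma$ with $|x_\sigma-x_1|\ge1/4$, put*
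$$D_\ell(s)=\sum_{t=s+1}^{\min\{s+4\ell,\,\sigma\}}|x_t-x_s|\qquad(1\le s<\sigma).$$
*Then $\Psi_1+\Psi_2\ge1/128$, where*
$$\Psi_1=\sum_{\ell\in\Lambda}\frac{\#\{s:D_\ell(s)\ge\kappa\}}{\ell^2},\qquad \Psi_2=\frac1{m^2}\sum_s\min\{\kappa,D_m(s)\}.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.1.* Assumption 3.3 for $p=2$ implies the same assumption for $p<2$. We may therefore assume $p\ge2$.

The bound $cT^{-1/2}$ is the usual two-point testing bound. Let the chain move from $z$ to one of two states $\pm1$ and then return to $z$. Let $g$ be zero at $z$ and equal to the state otherwise. If state $+1$ is chosen with probability $\frac12\pm\frac1{8\sqrt T}$, the objective is $\pm\theta/(8\sqrt T)$. By Pinsker's inequality, the two observation laws have total variation distance bounded away from one. It remains to prove the bound $cT^{-(p-2)/(p+1)}$.

*Step 1: the kernels.* Let $m\ge2$ be the smallest power of two with $m^{p+1}\ge T$. Set $\rho=m^{2-p}$ and $\epsilon=\kappa/16$. For $\ell\in\Lambda$, put
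$$q_\ell=\epsilon\rho\,\ell^{-2},\qquad \Delta_\ell=\epsilon/\ell\quad(\ell<m),\qquad \Delta_m=\epsilon m^{-p}.$$
The states are $z$, a trap $\dagger$, and corridor states $(\ell,y,j)$. Here $y\in\Delta_\ell\mathbb Z$, $|y|\le1+\Delta_\ell$ and $1\le j\le4\ell$. The transitions under $\theta$ are as follows.

- From $z$, move to $(\ell,y,1)$ with probability $q_\ell(1-|\theta-y|/\Delta_\ell)_+$. Otherwise stay at $z$.
- From $(\ell,y,j)$, move to $\dagger$ with probability $\frac12(|\theta-y|-\Delta_\ell)_+$. Otherwise move to $(\ell,y,j+1)$, or to $z$ if $j=4\ell$.
- For now, $\dagger$ is absorbing.

The total entry probability at scale $\ell$ is $q_\ell$. The kernels are $2$-Lipschitz, because $\sum_\ell q_\ell/\Delta_\ell\le2$. A frozen chain started at $z$ never reaches $\dagger$. Since $q_\ell\le\epsilon\ell^{-p}$, it satisfies $\mathbb P^\theta(\tau\ge j)\le2\epsilon(5/j)^p$ for $j\ge2$.

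*Step 2: the risk of moving.* Apply deterministic queries $x_1,\dots,x_\sigma$ as in Lemma 5.2, with $\sigma\le T$. Suppose the chain enters a corridor of scale $\ell$ at time $s$. Its label is within $\Delta_\ell$ of $x_s$. The probability that this passage ends in the trap by time $\sigma$ is thus at least
$$1-\exp\big(-\tfrac12(D_\ell(s)-8\ell\Delta_\ell)_+\big)\ \ge\ \tfrac14\big(\min\{\kappa,D_\ell(s)\}-8\ell\Delta_\ell\big)_+=:R_\ell(s).$$
Let $R=\sum_{s,\ell}q_\ell R_\ell(s)$. We have $8\ell\Delta_\ell\le\kappa/2$ for every $\ell$, and $T\le m^{p+1}$. Using all scales, and then only the top scale, gives
$$R\ge\frac{\epsilon\rho\kappa}8\Psi_1,\qquad R\ge\frac{\epsilon\rho}4(\Psi_2-8\epsilon).$$
One of $\Psi_1,\Psi_2$ is at least $1/256$, and $8\epsilon<1/512$. Hence $R\ge c\rho$.

Let $\beta=\mathbb P(X_\sigma=\dagger)$. At any time, the chain is in a corridor with probability at most $\sum_\ell4\ell q_\ell\le4\epsilon$. At each time before $\sigma$, it is therefore at $z$ with probability at least $1-\beta-4\epsilon$. Trapping events for different entry times or scales are disjoint. Thus $\beta\ge(1-\beta-4\epsilon)R$, and so $\beta\ge c'\rho$.

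*Step 3: irreducibility.* Let $\dagger$ return to $z$ with probability $1/(2T)$ per step. From $z$, jump to a uniformly random state with probability $\delta>0$, and otherwise move as before. For sufficiently small $\delta$, depending on $T$ and $p$, the following hold.

- Assumptions 3.2 and 3.3 hold with $B=5$ and $A=0$. The additional excursions have total probability $\delta$ and uniformly geometric tails.
- Along the queries of Step 2, the chain enters $\dagger$ by time $\sigma$ with probability at least $c'\rho-T\delta\ge c'\rho/2$.
- The function $\theta\mapsto\pi_\theta(\dagger)$ and its Lipschitz constant are at most $1/4$. Indeed, in (1) the numerator is $\delta$ times a Lipschitz function that does not depend on $\delta$. The denominator is at least $1$ and is Lipschitz uniformly in $\delta$.

After entering $\dagger$, the chain stays there until time $T$ with probability at least $1/2$, whatever the queries are.

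*Step 4: two objectives.* By symmetry, assume the first query is nonpositive with probability at least $1/2$. Define
$$f_1'(\theta)=-\tfrac14,\qquad f_2'(\theta)=-\tfrac14+(\theta-\tfrac14)_+,\qquad g^{(i)}(\theta,x)=\frac{f_i'(\theta)\,\mathbf 1\{x\ne\dagger\}}{1-\pi_\theta(\dagger)}.$$
Both oracles satisfy Assumption 3.4. Every point of $\Theta$ has gap at least $1/32$ for one of the two objectives, as one sees by comparing it with $3/4$. The oracles differ only when $\theta>1/4$ and $x\ne\dagger$.

Fix the algorithm's randomness so that the first query is nonpositive. Let $x_1,\dots,x_T$ be its queries under $g^{(1)}$ if the chain never enters $\dagger$. Couple the runs for the two objectives so that they agree until their observations differ.

If no $x_t$ exceeds $1/4$, the runs can differ only after the chain enters and leaves the trap. They therefore agree with probability at least $1/2$.

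Otherwise, let $\sigma$ be the first index with $x_\sigma>1/4$. With probability at least $c'\rho/4$, the chain enters the trap by time $\sigma$ and stays there until $T$. On this event the runs agree.

Consequently, for one of the objectives, the output has gap at least $1/32$ with probability at least $c''\rho$. Since $m\le2T^{1/(p+1)}$, the theorem follows. ∎

### 5.2 Failure of Standard Mirror Descent

**Proposition 5.3.** *Let $p>1$ and $T\ge1$. For sufficiently large $n=n(p,T)$, there is an instance on the Euclidean unit ball of $\mathbb R^{n+1}$ that satisfies Assumptions 3.1–3.4 with $B=5$ and has the following property. Start at $\theta_1=0$, and let $\theta_{t+1}$ be the projection of $\theta_t-\epsilon_tg_t$ onto the ball, with arbitrary adapted step sizes $\epsilon_t\ge0$. With probability at least $1/10$, every convex combination of $\theta_1,\dots,\theta_{T+1}$ has gap at least $1/20$.*

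*Proof.* The states are $z,1,\dots,n,\dagger$, and the coordinate vectors are $e_0,\dots,e_n$. From $z$, move to a uniform $x\in\{1,\dots,n\}$. From $x$, move to $\dagger$ with probability $\max\{|\theta(x)|,1/n\}$, and otherwise to $z$. From $\dagger$, return to $z$ with probability $1/(2T)$, and otherwise stay.

A frozen excursion visits $\dagger$ with a probability $q(\theta)\le2n^{-1/2}$ that is $n^{-1/2}$-Lipschitz in $\theta$. Its mean length is $2+2Tq(\theta)$. Set $g=0$ at $z$ and $\dagger$, and
$$g(\theta,x)=(1+Tq(\theta))(e_0+e_x).$$
Then $\bar g=\frac12(e_0+\frac1n\sum_xe_x)$ is constant. For large $n$, all the assumptions hold with $f(\theta)=\langle\bar g,\theta\rangle$.

At a visit to $x$, the algorithm subtracts $\eta(e_0+e_x)$ for some $\eta\ge0$. All coordinates therefore remain nonpositive. Call the first visit at which these values of $\eta$ sum to at least $1/4$ the *critical* visit. No projection occurs before it.

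At each visit up to and including the critical one, the updated coordinate satisfies $|\theta(x)|\ge\min\{\eta,1/4\}$. So the conditional trapping probabilities sum to at least $1/4$ by the transition following the critical visit. The probability of reaching that visit and surviving this transition, without ever being trapped, is at most $e^{-1/4}<4/5$.

The trap holds until time $T$ with probability at least $1/2$. Hence, with probability at least $1/10$, the algorithm makes no update after the critical visit, if there is one. On this event, each iterate satisfies $|\theta(0)|\le\frac14+|\theta(x)|$ for some $x\ge1$. As $\|\theta\|_2\le1$, this gives $|\theta(0)|\le0.85$.

Every convex combination of the iterates then has objective value at least $-\frac12(0.85+n^{-1/2})$, whereas $f(\theta^\star)\le-\frac12$. Take $n\ge400$. ∎

*Remark.* This example explains the role of (9). For $b=1$ and fixed $a$, a bounded observation changes the next query of (5) by $\mathcal O(T^{-3/2})$. In standard mirror descent, it changes the next query by a full step.

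## 6 Chains with Parameter-Dependent Lyapunov Functions

We now verify Assumption 3.3 from the frozen versions of Assumptions 6.1 and 6.6 of [1].

**Assumption 6.1.** There are a finite set $F\subset\mathcal X$ and constants $\lambda\in[0,1)$ and $K\ge1$ with the following property. For each $\theta$, some function $V_\theta:\mathcal X\to[1,\infty)$ satisfies
$$P_\theta V_\theta\le\lambda V_\theta+K\mathbf 1_F,\qquad V_\theta(z)\le K,\qquad A\le KV_\theta^{1/2}.$$

No comparison between $V_\theta$ and $V_{\theta'}$ is required.

**Theorem 6.2.** *Under Assumptions 3.1, 3.2, 3.4 and 6.1, algorithm (5) with $b=1$ and $a=6$ satisfies*
$$\mathbb Ef(u_N)-f(\theta^\star)=\mathcal O(T^{-1/2}).$$

*Proof.* The probability of reaching $z$ within a given number of steps is continuous in $\theta$. By irreducibility and compactness, there are $n_0$ and $\epsilon_0>0$ such that, from every state of $F$ and under every frozen kernel, $\tau\le n_0$ with probability at least $\epsilon_0$.

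Fix $\theta$. Let $U(x)$ be the expected number of times $0\le t<\tau$ with $X_t\in F$, starting from $x$. Then $U\le L:=n_0/\epsilon_0$. If $Q$ denotes $P_\theta$ killed on entering $z$, then $QU=U-\mathbf 1_F$. Thus $V=V_\theta+KU$ satisfies
$$QV\le V-(1-\lambda)V_\theta\le\lambda'V,\qquad \lambda'=1-\frac{1-\lambda}{1+KL}<1.$$
Iterating,
$$\mathbb E^\theta[V_\theta(X_j);\ \tau>j]\le K(1+L)(\lambda')^j.$$
So $\tau$ has a geometric tail, uniformly in $\theta$. By Minkowski's inequality, the $L^2$ norm of $\sum_{t=1}^\tau A(X_t)$ is at most
$$A(z)+K\sum_{j\ge1}\big(K(1+L)(\lambda')^j\big)^{1/2}.$$
After enlarging $B$, Assumption 3.3 holds with $p=8$. Theorem 4.1(i) completes the proof. ∎

## 7 Conclusion

For Lipschitz iterate-dependent kernels and noise, assumptions on the frozen excursions determine the minimax exponent of convex optimization from subgradients alone. Convergence uniformly over the class is possible exactly when the return-time tail exponent exceeds two. Beyond five, the expected error has the same order as with independent samples.

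We have not determined the logarithmic factors for $2<p\le5$, or the optimal dependence on $B$. Our results also do not cover kernels that are only Hölder continuous in the query, or whose Lipschitz constants grow with the state.

## Appendix A: Proof Omitted in Section 5

*Proof of Lemma 5.2.* If $|x_{s+1}-x_s|\ge\kappa$ for some $s$, then $\Psi_1\ge1/4$. So assume that all increments are smaller than $\kappa$. In particular, $\sigma\ge8$.

For an integer interval $V$, put
$$o(V)=\min_y\sum_{t\in V}|x_t-y|.$$
This quantity is monotone under inclusion. For $t\ge8$, let $\ell(t)$ be the largest $\ell\in\Lambda$ such that $\ell\le t/4$ and $o((t-\ell,t])\le\kappa$. The value $\ell=2$ always qualifies.

Starting from $t_0=\sigma$, define
$$\ell_j=\ell(t_j),\qquad V_j=(t_j-\ell_j,\,t_j],\qquad t_{j+1}=t_j-\ell_j/2.$$
Stop at the last index $q$ with $t_q\ge8$. Since $t_{q+1}\ge7t_q/8$, we have $t_q\le9$. Write $o_j=o(V_j)$, and let $y_j$ attain this minimum.

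For $j<q$, the first half of $V_j$ ends at $t_{j+1}$, has length at most $t_{j+1}/4$, and has $o\le\kappa$. Hence $\ell_{j+1}\ge\ell_j/2$, and $|V_j\cap V_{j+1}|=\ell_j/2$. It follows that
$$|y_j-y_{j+1}|\le2(o_j+o_{j+1})/\ell_j.\tag{15}$$
Also, $|x_\sigma-y_0|\le\kappa$ and $|y_q-x_1|\le9\kappa$.

Call an index $j\le q$ *early* if $t_j<8\ell_j$. Among the other indices, call $j$ *short* if $\ell_j<m$ and *long* if $\ell_j=m$. Put $d_j=4o_j/m$ for long indices, and $d_j=4\kappa/\ell_j$ otherwise.

The right side of (15) is at most $d_j$ if $j$ is not long. It is at most $(d_j+d_{j+1})/2$ if $j$ is long. Therefore
$$\tfrac14-10\kappa\le2\sum_jd_j.\tag{16}$$
Distinct indices with the same length $\ell$ have times $t_j$ at least $\ell/2$ apart. We use this to bound the three contributions.

*Early indices.* For each $\ell$, there are at most eight, because $4\ell\le t_j<8\ell$. Their total contribution to $\sum_jd_j$ is at most $\sum_\ell32\kappa/\ell\le32\kappa$.

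*Short indices.* With $\ell=\ell_j$, maximality gives $o((t_j-2\ell,t_j])>\kappa$. Hence $D_\ell(s)>\kappa$ for each of the $\ell/2$ times $s\in(t_j-5\ell/2,\,t_j-2\ell]$. For a given $\ell$, these sets of times are disjoint. The total contribution is at most $8\kappa\Psi_1$.

*Long indices.* Each of the $m/2$ times $s\in(t_j-3m/2,\,t_j-m]$ satisfies $\min\{\kappa,D_m(s)\}\ge o_j$. These sets are also disjoint. The total contribution is at most $8\Psi_2$.

Substituting in (16) gives $16(\Psi_1+\Psi_2)\ge\frac14-74\kappa\ge\frac18$. ∎
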